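\documentclass[11pt,letterpaper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\fkh}{\mathfrak{h}}
\newcommand{\kk}{\Bbbk}
\newcommand{\rmd}{\textnormal{d}}
\newcommand{\dbr}[1]{[\![#1]\!]}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\lev}{lev}
\DeclareMathOperator{\supp}{supp}

\begin{document}

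\title[Iterated scaled quadratic variation]{Iterated scaled quadratic variation and the recovery, up to symmetry, of a fluid flow and its bracket-generating transport noise from one Fourier coefficient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider finite-energy incompressible flows with Lie transport noise on the torus $\T^d$, $d\ge2$, such as weak solutions of the Euler and Navier--Stokes equations driven by Brownian or fractional Brownian motion. The noise vector fields are finitely many trigonometric polynomials that generate the Lie algebra of all mean-free, divergence-free trigonometric polynomials; the lowest Fourier modes suffice. We prove that the exact record of one real Fourier coefficient of a non-zero flow, or of any non-zero finite linear combination of coefficients, on an arbitrarily short time interval determines the Hurst index, the covariance of the noise fields and the entire velocity field on that interval, up to the affine symmetries of the measurement. Neither the drift nor the driving path has to be known. The method is to iterate the scaled quadratic variation of the record. For known noise fields, every polynomial in the Fourier coefficients that is invariant under the symmetries is a rational function of finitely many iterated variations. If the measurement has no symmetry, the same is true of generic unknown squared amplitudes of linearly independent noise fields. For fractional Brownian motion, these formulas give estimators from discrete and perturbed samples that converge almost surely, at a small algebraic rate, wherever the denominator is non-zero.
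\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

We ask how much can be learned about an incompressible flow with Lie transport noise from one scalar time series. The model, due to Holm \cite{Holm}, is
\begin{equation}\label{eq:model}
\rmd u_t+\mathcal N_t\,\rmd t+\sum_{k=1}^K\big(\xi_k\cdot\nabla u_t+(\nabla\xi_k)^{\top}u_t\big)\,\rmd Z^k_t=0\qquad\text{modulo gradients and constants}.
\end{equation}
Here the velocity $u_t$ and the noise fields $\xi_1,\dots,\xi_K$ are mean-free and divergence-free vector fields on $\T^d$, $d\geq2$, and $Z$ is typically a fractional Brownian motion (fBm) with Hurst index $H$. The drift $\mathcal N_t=u_t\cdot\nabla u_t-\nu\Delta u_t$ gives the Euler and Navier--Stokes equations, to which forcing and damping may be added. We observe only
\begin{equation}\label{eq:obs}
x_t=(u_t,\eta)_{L^2},\qquad t\in[0,T],
\end{equation}
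where $\eta$ is one fixed trigonometric polynomial, for instance a single Fourier mode, and $T>0$ is arbitrarily small.

The calibration of \eqref{eq:model} by quadratic variation was studied by Lang and Pan \cite{LP}, for $d=2$, one Brownian noise and a fully observed vorticity field. They leave for future work the case of more noise sources than observations. Leahy and Nilssen \cite{LN} introduced the scaled quadratic variation of controlled paths. For \eqref{eq:model}, their theory gives the pathwise identity
\begin{equation}\label{eq:LN}
\langle x\rangle^{(1-2H)}_t=\sum_{k=1}^K\int_0^t(u_s,[\xi_k,\eta])^2_{L^2}\,\rmd s .
\end{equation}
They use it to estimate $H$ and the noise amplitudes of a two-dimensional Euler system by least squares, with 49 test functions $\eta$. The amplitude estimator also takes as input the coefficients on the right-hand side of \eqref{eq:LN}, and it rests on a rank condition that is checked numerically. More recently, Blessing Neam\c tu, Crisan and Lang \cite{BCL} obtained quantitative results on the estimation of $H$ for fluid equations with fractional transport noise. None of these works recovers unobserved parts of the flow.

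We read \eqref{eq:LN} in the other direction. Its integrand is a new observation, quadratic in coefficients that were not measured. It is again a controlled path, so we can form its scaled variation and its scaled covariation with $x$, and continue indefinitely. This produces paths $x^\tau$ indexed by binary trees $\tau$. Each is a polynomial in finitely many Fourier coefficients of $u_t$, and none of these polynomials involves the drift. We determine exactly what they contain.

We assume that the $\xi_k$ are trigonometric polynomials that generate the Lie algebra of all mean-free, divergence-free trigonometric polynomials. The fields $\cos(x_j)\partial_l$ and $\sin(x_j)\partial_l$, $j\ne l$, have this property, and so does the noise used in \cite{LN}. Of the solution we require only $u_t\in L^2$ and a first-order expansion in time of its Fourier coefficients (Definition \ref{def:flow}). Under these assumptions we prove the following.
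\begin{enumerate}
\item The Fourier coefficients of a flow satisfy no polynomial relation on any time interval, unless the flow vanishes there (Proposition \ref{prop:free}).
\item If two non-zero flows, possibly with different drifts, drivers and noise fields, produce the same record \eqref{eq:obs}, then they have the same Hurst index. At each time, their velocity fields and their noise covariances $\sum_k\xi_k\otimes\xi_k$ differ only by an affine map of the torus that preserves the line $\R\eta$ (Theorem \ref{thm:main}). This ambiguity is unavoidable, and it is absent if $\eta$ has no symmetry. No initial datum is exceptional.
\item If the noise fields are known, every polynomial in the Fourier coefficients that is invariant under the common symmetries of $\eta$ and the noise is a rational function of finitely many $x_t^\tau$. If $\eta$ has no symmetry and the noise fields are linearly independent and known up to amplitudes, the same holds for all Fourier coefficients and all squared amplitudes, outside a proper algebraic set of amplitudes. The denominators are non-zero on a dense open subset of $\{t:u_t\ne0\}$ (Theorem \ref{thm:formula}).
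\item For fBm, and solutions with the usual remainder estimate, these formulas give estimators from discrete and perturbed samples with an almost sure algebraic rate of convergence (Theorem \ref{thm:rates}).
\end{enumerate}
We have no bound on the size of the trees in (3), and the exponent in (4) is very small. The results say what the data contain; we do not claim that the estimators are practical.

The conclusion is an effect of the noise. Without noise, $(0,\cos x_1+c\cos Nx_1)$ is a steady Euler flow for every $c$ and $N$, so no finite set of coefficients determines the solution. The determining modes of Foias and Prodi \cite{FP} concern the limit $t\to\infty$, and their number depends on the viscosity. Takens' theorem \cite{Takens} does use one scalar observation, but for generic finite-dimensional systems. The inverse problems for rough equations in \cite{BD,MPPZ} concern the recovery of the driver when the vector fields are known and the state is observed.

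The closest idea comes from filtering theory, where it is known that the quadratic variation of an observation is a further observation \cite{JL}. Crisan, Kouritzin and Xiong \cite{CKX} show that it confines the filter to a level set. Our task is to identify the joint level sets of all iterated variations in an infinite-dimensional state space. The difficulty is that quadratic variations cannot see a state-dependent rotation of the fields $\xi_k$. We first show that the iterated variations detect every direction of the Lie algebra (Proposition \ref{prop:nondeg}). Two flows with the same record then give two frames with the same commutation relations, and the key step is to prove that the change of frame is constant and induced by a map of the torus (Proposition \ref{prop:rigid}).

Section \ref{sec:prelim} fixes the setting. Section \ref{sec:iterated} introduces the iterated variations and proves their non-degeneracy. Section \ref{sec:rigid} contains the rigidity argument. Section \ref{sec:recover} proves the identifiability theorem and the reconstruction formulas, and Section \ref{sec:rates} the convergence rates. Section \ref{sec:example} specializes the results to the Euler system of \cite{LN}.

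\section{Notation and preliminaries}\label{sec:prelim}

\subsection{Notation and conventions}
Let $\T^d=\R^d/(2\pi\Z)^d$, $d\ge2$, with normalized Lebesgue measure. Put $\Z^d_*=\Z^d\setminus\{0\}$ and $e_m(x)=e^{im\cdot x}$. The dot product and the pairing $(v,X)=\int v\cdot X$ are bilinear. We denote by $L^2_\sigma$ the space of real, mean-free, divergence-free $L^2$ vector fields, and write $\ad(X)Y=[X,Y]=X\cdot\nabla Y-Y\cdot\nabla X$. Two vectors are called parallel if they are linearly dependent. For a path $y$ we write $\delta y_{st}=y_t-y_s$. The uniform partition of $[0,T]$ with mesh $|\pi_n|=T2^{-n}$ is denoted by $\pi_n$.

\subsection{Divergence-free trigonometric polynomials}
For a field $\Omega\supset\Q(i)$, let
$$
\g_{\Omega,m}=\{ae_m: a\in\Omega^d,\ a\cdot m=0\},\qquad \g_\Omega=\bigoplus_{m\in\Z^d_*}\g_{\Omega,m},
$$
with the $\Omega$-bilinear Lie bracket
\begin{equation}\label{eq:bracket}
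[ae_p,be_m]=i\big((a\cdot m)b-(b\cdot p)a\big)e_{p+m}.
\end{equation}
For $\Omega=\bbC$ this is the bracket of vector fields, and $\g_\R$ denotes the real-valued elements of $\g_\bbC$. We fix a basis $(X_j)$ consisting of elements $ae_m$ with $a\in\Q^d$; coefficients always refer to this basis. The \emph{modes} of $Y\in\g_\Omega$ are the $m$ at which $Y$ has a non-zero component, and $\supp Y$ is the set of modes. For $0\neq a\in\Omega^d$, the group $\Lambda_a=\{m\in\Z^d:a\cdot m=0\}$ has rank less than $d$. Finitely many such groups cannot cover $\Z^d$.

The following facts are classical for Lie algebras of this type (see \cite{DZ}). We include the short proof.

\begin{lemma}\label{lem:lie}
Let $p,m\in\Z^d_*$, and omit the subscript $\Omega$.
\begin{enumerate}[(i)]
\item If $0\ne ae_p\in\g_p$ and $m\notin\Lambda_a$, then $\ad(ae_p):\g_m\to\g_{m+p}$ is bijective.
\item $[\g_p,\g_m]=0$ if $p$ and $m$ are parallel, and $[\g_p,\g_m]=\g_{p+m}$ otherwise.
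\item For $a,b\perp p$ and $c\perp m$,
$$
\ad(ae_{-p})\ad(be_p)\,ce_m=\Big(-(a\cdot m)(b\cdot m)c+(c\cdot p)\big((a\cdot m)b-(b\cdot m)a\big)\Big)e_m .
$$
In particular, the only eigenvalue of this operator on $\g_m$ is $-(a\cdot m)(b\cdot m)$.
\item $\g$ is simple, and every linear map $\g\to\g$ that commutes with $\ad\g$ is a scalar.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $Nc=(c\cdot p)a$, so that $N^2=0$. For $j\in\Z\setminus\{0\}$, the map $\ad(ae_{jp})$ acts on the coefficient of $e_m$ as $i(a\cdot m-jN)$. This gives (i).

The first part of (ii) is clear. If $p,m$ are not parallel, choose non-zero rational $a\perp p$ and $b\perp m$ in the plane spanned by $p,m$. Then $a\cdot m\ne0$, and the coefficient of $[ae_p,be_m]$ is a non-zero vector of that plane. For $c\perp p,m$ we have $[ae_p,ce_m]=i(a\cdot m)ce_{p+m}$. These elements span $\g_{p+m}$.

The formula in (iii) follows from \eqref{eq:bracket}, and its second term is nilpotent in $c$.

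For (iv), let $0\ne a\in\Q^d$ and choose $p\in\Z^d_*$ orthogonal to $a$. By the first paragraph, $\ad(ae_{-p})\ad(ae_p)$ and $\ad(ae_{-2p})\ad(ae_p)^2$ act on $\g_m$ as the scalars $(ia\cdot m)^2$ and $(ia\cdot m)^3$. As $a$ varies, their joint eigenspaces are the $\g_m$. Hence an ideal is the sum of its intersections with the $\g_m$, and a map commuting with $\ad\g$ preserves each $\g_m$. The identity and the operators in (iii) generate all endomorphisms of $\g_m$. Indeed, they produce the maps $c\mapsto(c\cdot p)b$ with $p$ not parallel to $m$ and $b\perp p,m$, and these include the off-diagonal matrix units of a rational basis. So a non-zero ideal contains some $\g_m$, and then all of them by (ii). A commuting map is a scalar on $\g_m$, and the corresponding eigenspace is an ideal.
\end{proof}

\begin{definition}
A finite family $\xi=(\xi_k)_{k=1}^K$ in $\g_\R$ is \emph{generating} if it generates $\g_\R$ as a Lie algebra. Its \emph{covariance} is $C_\xi=\sum_k\xi_k\otimes\xi_k\in\g_\R\otimes\g_\R$.
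\end{definition}

Two families of the same size have the same covariance exactly when they differ by a constant orthogonal matrix. The next lemma is the usual propagation of modes, as in \cite{EM}.

\begin{lemma}\label{lem:gen}
Let $M=-M\subset\Z^d_*$ be a finite set that generates the group $\Z^d$. If the complex span of $\xi$ contains $\g_{\bbC,p}$ for all $p\in M$, then $\xi$ is generating.
\end{lemma}
\begin{proof}
Let $M'\supset M$ be the set of $m$ such that $\g_{\bbC,m}$ lies in the complex Lie algebra generated by $\xi$. It suffices to show that $m+p\in M'$ whenever $m\in M'$, $p\in M$ and $m+p\ne0$. If $m,p$ are not parallel, use Lemma \ref{lem:lie}(ii). Otherwise choose $q\in M$ not parallel to $m$, and use it three times to reach $m+q$, $m+q+p$ and $m+p$.
\end{proof}

We will need three further notions.

\smallskip\noindent\emph{Leading terms.} A linear form $\ell:\R^d\to\R$ is \emph{irrational} if it is injective on $\Z^d$. Such forms are dense. Given one, the \emph{leading term} of $Y\ne0$ is its component at the mode $m$ that maximizes $\ell$, and $\deg Y=\ell(m)$. We put $\deg 0=-\infty$.

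\smallskip\noindent\emph{Variable coefficients.} Let $\Q(i)\subset\kk\subset\Omega$ be fields, and let $X\mapsto D_X$ be a $\kk$-linear Lie homomorphism from $\g_\kk$ to the $\kk$-linear derivations of $\Omega$. For $Y=\sum_jc_jX_j\in\g_\Omega$ we put $D_Y=\sum_jc_jD_{X_j}$. Derivations act on $\g_\Omega$ through the coefficients, and
\begin{equation}\label{eq:algebroid}
\dbr{Y,Y'}=[Y,Y']+D_YY'-D_{Y'}Y
\end{equation}
is a $\kk$-bilinear Lie bracket. It satisfies $D_{\dbr{Y,Y'}}=[D_Y,D_{Y'}]$ and $\dbr{Y,cY'}=c\dbr{Y,Y'}+(D_Yc)Y'$ for $c\in\Omega$.

\smallskip\noindent\emph{Symmetries.} For $A\in GL_d(\Z)$ and a homomorphism $\chi:\Z^d\to\Omega^\times$, the formula
$$
\Phi_{A,\chi}(ae_m)=\chi(m)\,(A^{-\top}a)\,e_{Am}
$$
defines an automorphism of $(\g_\Omega,[\cdot,\cdot])$. For $\Omega=\bbC$ and $|\chi|=1$, these are exactly the push-forwards $\varphi_*$ by the affine maps $\varphi(x)=A^{-\top}x+c$ of $\T^d$. For $0\ne\eta\in\g_\R$, let
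$$
G(\eta)=\{\varphi:\varphi_*\eta=\lambda_\varphi\eta\text{ for some }\lambda_\varphi\in\R\},\qquad G(\eta,\xi)=\{\varphi\in G(\eta):C_{\varphi_*\xi}=C_\xi\},
$$
where $\varphi$ ranges over these affine maps. The group $G(\eta)$ acts on $L^2_\sigma$ by
$$
(\varphi\cdot v,\varphi_*X)=\lambda_\varphi\,(v,X),\qquad X\in\g_\R .
$$
That is, $v$ is pushed forward as a one-form, projected to $L^2_\sigma$ and multiplied by $\lambda_\varphi$. Note that $(\varphi\cdot v,\eta)=(v,\eta)$.

\subsection{Drivers, controlled paths and flows}
Following \cite{LN}, we write
$$
\langle y,y'\rangle^{(\gamma),n}_t=|\pi_n|^{\gamma}\sum_{[s,s']\in\pi_n,\ s'\le t}\delta y_{ss'}\,\delta y'_{ss'},
$$
and denote the limit as $n\to\infty$, if it exists, by $\langle y,y'\rangle^{(\gamma)}_t$.

\begin{definition}
Let $H\in(0,1)$. A path $Z:[0,T]\to\R^K$ is an \emph{$H$-driver} if it is $\alpha$-H\"older continuous for every $\alpha<H$ and $\langle Z^k,Z^l\rangle^{(1-2H)}_t=\delta_{kl}t$ for all $k,l,t$. A path $y:[0,T]\to\bbC$ is \emph{controlled} by $Z$, with derivative $\partial y\in C([0,T];\bbC^K)$, if for some $\beta>H$,
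\begin{equation}\label{eq:controlled}
\delta y_{st}=\partial y_s\cdot\delta Z_{st}+O(|t-s|^\beta)\qquad\text{uniformly in }0\le s\le t\le T .
\end{equation}
\end{definition}

Almost every path of a $K$-dimensional fBm $B$ with index $H$ is an $H$-driver. More precisely, by \cite[Proposition 4.5]{LN}, almost surely
\begin{equation}\label{eq:fbm}
\sup_{t\in[0,T]}\big|\langle B^k,B^l\rangle^{(1-2H),n}_t-\delta_{kl}t\big|=O\big(\sqrt n\,2^{-n\min(1/2,\,1-H)}\big).
\end{equation}

\begin{definition}\label{def:flow}
Let $Z$ be an $H$-driver and $\xi_1,\dots,\xi_K\in\g_\R$. A map $u:[0,T]\to L^2_\sigma$ is a \emph{flow with data $(H,Z,\xi)$} if, for every $X\in\g_\R$, the path $(u_t,X)$ is controlled by $Z$ with derivative $\big((u_t,[\xi_k,X])\big)_{k=1}^K$.
\end{definition}

\begin{remark}\label{rem:solutions}
The weak form of \eqref{eq:model} is
$$
\delta(u,X)_{st}=-\int_s^t(\mathcal N_r,X)\,\rmd r+\sum_k\int_s^t(u_r,[\xi_k,X])\,\rmd Z^k_r .
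$$
For the Euler and Navier--Stokes equations with bounded forcing and damping, the first integrand is bounded as soon as $\sup_t\|u_t\|_{L^2}<\infty$. The second integral equals its first-order term up to $O(|t-s|^{2\alpha})$ for all $\alpha<H$, whether it is a Young integral ($H>\frac12$) or a rough integral against a H\"older lift ($\frac13<H\le\frac12$). Thus weak solutions with bounded energy are flows, and \eqref{eq:controlled} holds for every $\beta<\min(2H,1)$. For the existence of solutions see \cite{CHLN,HLN}. Uniqueness plays no role below.
\end{remark}

\section{Iterated scaled quadratic variation}\label{sec:iterated}

\subsection{Iterated variations of a flow}
The first lemma is a minor variant of \cite[Theorem 3.6]{LN}.

\begin{lemma}\label{lem:cov}
Let $y,y'$ be controlled by an $H$-driver $Z$. Then $yy'$ is controlled with derivative $y\,\partial y'+y'\partial y$. For every continuous $\psi$ and every $t$,
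$$
\lim_{n\to\infty}|\pi_n|^{1-2H}\sum_{[s,s']\in\pi_n,\ s'\le t}\psi_s\,\delta y_{ss'}\,\delta y'_{ss'}=\int_0^t\psi_s\,\partial y_s\cdot\partial y'_s\,\rmd s .
$$
\end{lemma}
\begin{proof}
Let $\beta>H$ work for both paths, and choose $\alpha<H$ with $2\alpha>H$ and $\alpha+\beta>2H$. Both paths are $\alpha$-H\"older, so $\delta y\,\delta y'=O(|t-s|^{2\alpha})$, which gives the first claim. In the sum, the remainders in \eqref{eq:controlled} contribute $O(|\pi_n|^{\alpha+\beta-2H})$. What is left is a sum of integrals of continuous functions against the measures $|\pi_n|^{1-2H}\sum\delta Z^k_{ss'}\delta Z^l_{ss'}\,\boldsymbol\delta_s$. These have bounded total variation by the Cauchy--Schwarz inequality. Uniform approximation of the integrands by dyadic step functions gives the limit.
\end{proof}

Let $S=\bbC[z_{X_j}]$ be the polynomial ring with one variable for each basis element, and define $z_X$ for $X\in\g_\bbC$ by linearity. We evaluate $P\in S$ at a linear form $v$ on $\g_\bbC$ through $z_X(v)=v(X)$, and at $v\in L^2_\sigma$ through $z_X(v)=(v,X)$. Conjugation is defined by $\overline{z_X}=z_{\bar X}$, and $P$ is \emph{real} if $\bar P=P$. Let $D_X$ be the derivation of $S$ with $D_Xz_Y=z_{[X,Y]}$. Then $[D_X,D_Y]=D_{[X,Y]}$.

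Let $\mathcal T$ be the set of binary trees: $\bullet\in\mathcal T$, and $(\sigma,\tau)\in\mathcal T$ if $\sigma,\tau\in\mathcal T$. The height is given by $|\bullet|=0$ and $|(\sigma,\tau)|=1+\max(|\sigma|,|\tau|)$. Given $\xi$ and $0\ne\eta\in\g_\R$, we define real polynomials by
\begin{equation}\label{eq:P}
P_\bullet=z_\eta,\qquad P_{(\sigma,\tau)}=\Gamma(P_\sigma,P_\tau),\qquad\text{where}\quad\Gamma(P,R)=\sum_{k=1}^KD_{\xi_k}P\;D_{\xi_k}R .
\end{equation}
If $u$ is a flow and $P\in S$, then by Lemma \ref{lem:cov} the path $P(u_t)$ is controlled with derivative $((D_{\xi_k}P)(u_t))_k$, and
\begin{equation}\label{eq:Gamma}
\langle P(u),R(u)\rangle^{(1-2H)}_t=\int_0^t\Gamma(P,R)(u_s)\,\rmd s .
\end{equation}
Induction on the height gives the following.

\begin{corollary}\label{cor:iterated}
Let $u$ be a flow with data $(H,Z,\xi)$ and let $x_t=(u_t,\eta)$. The \emph{iterated scaled variations}
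$$
x^\bullet=x,\qquad x^{(\sigma,\tau)}_t=\frac{\rmd}{\rmd t}\langle x^\sigma,x^\tau\rangle^{(1-2H)}_t
$$
are well defined, depend only on $x$ and $H$, and satisfy $x^\tau_t=P_\tau(u_t)$.
\end{corollary}

\subsection{Absence of polynomial relations}
The next lemma says that no non-zero $\g_\bbC$-invariant ideal of $S$ vanishes at a non-zero field of finite energy. For the Witt algebra, Petukhov and Sierra \cite{PS} proved that such ideals vanish only at functionals supported on finitely many points. Our proof uses the locality of the bracket.

\begin{lemma}\label{lem:orbit}
Let $0\ne v\in L^2_\sigma$ and $P\in S$. If $(D_{Y_1}\cdots D_{Y_r}P)(v)=0$ for all $r\ge0$ and all $Y_1,\dots,Y_r\in\g_\R$, then $P=0$.
\end{lemma}
\begin{proof}
We may assume that $P$ is real. Expanded by the Leibniz rule, $(D_{Y_1}\cdots D_{Y_r}P)(v)$ is continuous in the $Y_j$ for the $C^\infty$ topology. So it vanishes for all smooth, mean-free, divergence-free $Y_j$. This includes all smooth divergence-free fields with compact support in a ball.

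Let $\omega=(\partial_jv^l-\partial_lv^j)_{j,l}$ be the vorticity, and let $\Sigma$ be the support of the distribution $\nabla\omega$. Then $\Sigma$ is infinite. Otherwise its complement is connected, so $\omega$ is a constant plus a distribution of finite support. For $d\ge2$ no non-zero distribution of finite support lies in $H^{-1}$. Thus $\omega$ is constant, hence zero, which forces $v=0$.

Suppose that $P\neq0$. Since $P(v)=0$, it has polynomial degree $n\ge1$. It involves only variables $z_\zeta$ with $\zeta$ in a finite-dimensional space $V\subset\g_\R$, and its $n$th derivative $\mathbf P$ is a non-zero $n$-linear form on $V^*$. Choose disjoint open balls $U_1,\dots,U_n$ centered at points of $\Sigma$. For a non-empty word $w=(Y_1,\dots,Y_r)$ of smooth divergence-free fields, all compactly supported in the same ball, define $\mu_w\in V^*$ by
$$
\mu_w(\zeta)=\big(v,\ad(Y_1)\cdots\ad(Y_r)\zeta\big).
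$$

We claim that for each $j$, the forms $\mu_w$ with $w$ supported in $U_j$ span $V^*$. If not, they all vanish at some $0\ne\zeta\in V$. Let $o$ be the center of $U_j$. Since $\zeta$ is analytic, some partial derivative of $\zeta$ is non-zero at $o$. Each coordinate field $\partial_l$ agrees near $o$ with a divergence-free field supported in $U_j$, as one sees by cutting off a potential. Hence there is $\zeta'=\ad(Y_1)\cdots\ad(Y_r)\zeta$, with $r\ge0$ and all letters supported in $U_j$, such that $\zeta'(o)\ne0$.

Near $o$, write $i_{\partial_l}\mathrm{vol}=\rmd\vartheta$ for a $(d-2)$-form $\vartheta$. Solve $\mathcal L_{\zeta'}\vartheta'=-\vartheta$ near $o$ by integrating along the flow lines of $\zeta'$, and cut $\vartheta'$ off inside $U_j$. The field $Y$ defined by $i_Y\mathrm{vol}=\rmd\vartheta'$ is divergence-free and supported in $U_j$. Since $\zeta'$ is divergence-free, $i_{[Y,\zeta']}\mathrm{vol}=-\rmd\mathcal L_{\zeta'}\vartheta'$, so $[Y,\zeta']=\partial_l$ near $o$. For every divergence-free $Y'$ supported close to $o$ we obtain
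$$
0=(v,[Y',[Y,\zeta']])=-(v,\partial_lY').
$$
Thus $\partial_l\omega=0$ near $o$ for every $l$. This contradicts $o\in\Sigma$ and proves the claim.

Now take a word $w_j$ supported in $U_j$ for each $j$, and apply the hypothesis to the concatenation $w_1\cdots w_n$. The Leibniz rule distributes the letters among the factors of each monomial of $P$. A factor that receives letters from two different balls vanishes, because the support of a bracket lies in the support of each entry. There are $n$ balls and at most $n$ factors. So only the monomials of degree $n$ contribute, and each factor receives exactly one entire word. This gives $\mathbf P(\mu_{w_1},\dots,\mu_{w_n})=0$. By the claim $\mathbf P=0$, a contradiction.
\end{proof}

\begin{proposition}\label{prop:free}
Let $u$ be a flow with generating $\xi$, and let $I\subset[0,T]$ be an open interval on which $u$ is not identically zero. If $P\in S$ and $P(u_t)=0$ for all $t\in I$, then $P=0$.
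\end{proposition}
\begin{proof}
We use a Doob--Meyer argument, as in \cite{FS}. If $P(u)$ vanishes on $I$, then \eqref{eq:Gamma} with $R=\bar P$ gives $\sum_k|(D_{\xi_k}P)(u_t)|^2=0$ on $I$. So the space of such polynomials is invariant under each $D_{\xi_k}$, and hence under $D_X$ for all $X\in\g_\R$. Apply Lemma \ref{lem:orbit} to a non-zero $u_t$, $t\in I$.
\end{proof}

\subsection{Non-degeneracy}
Let $E$ be the fraction field of $S$. The $D_X$ extend to $E$, so $\g_E$ carries the bracket \eqref{eq:algebroid}. Put
$$
V_\tau=\sum_k(D_{\xi_k}P_\tau)\,\xi_k\in\g_E,\qquad\text{so that}\qquad D_{V_\sigma}=\Gamma(P_\sigma,\cdot),\quad D_{V_\sigma}P_\tau=P_{(\sigma,\tau)}.
$$

\begin{proposition}\label{prop:nondeg}
Let $\xi$ be generating and $0\ne\eta\in\g_\R$. If $Y\in\g_E$ and $D_YP_\tau=0$ for all $\tau\in\mathcal T$, then $Y=0$. Moreover, each $\xi_k$ is an $E$-linear combination of the $V_\tau$.
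\end{proposition}
\begin{proof}
\emph{Step 1: a decomposition.} Let $\mathcal P$ be the complex span of the $P_\tau$, and let $J=\{Y\in\g_E:D_Y\mathcal P=0\}$. Let $\mathfrak a$ be the complex Lie algebra generated by the $V_\tau$ under $\dbr{\cdot,\cdot}$. Elements of $\mathfrak a$ preserve $\mathcal P$. Hence the $E$-subspace $J$ satisfies $\dbr{\mathfrak a+J,J}\subset J$, and $E\mathfrak a+J$ is a Lie subalgebra.

Let $E_\R$ be the field of real rational functions, and let $W\subset E_\R^K$ be the span of the vectors $(D_{\xi_k}P_\tau)_{k}$. A sum of squares in $E_\R$ vanishes only if each term does, so $E_\R^K=W\oplus W^\perp$. The map $(c_k)\mapsto\sum c_k\xi_k$ sends $W$ into the span of the $V_\tau$, and $W^\perp$ into $J$. Therefore
\begin{equation}\label{eq:decomp}
\xi_k\in\sum_\tau EV_\tau+J\qquad\text{and, since $\xi$ is generating,}\qquad\g_E=E\mathfrak a+J .
\end{equation}
It remains to prove that $J=0$.

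\emph{Step 2: infinitely many modes occur.} For $R\in E$ let $\rmd R=\sum_j(\partial R/\partial z_{X_j})X_j\in\g_E$. If we extend $X\mapsto z_X$ to an $E$-linear map $\g_E\to E$, then
\begin{equation}\label{eq:DY}
D_YR=z_{[Y,\rmd R]} .
\end{equation}
We show that the set $M=\bigcup_\tau\supp\rmd P_\tau$ is infinite. Otherwise the span $V\subset\g_\R$ of all values $\rmd P_\tau(v)$, where $v$ is a real linear form on $\g_\R$, is finite-dimensional. It contains $\eta$. If a real linear form $v'$ annihilates $V$, then each $P_\tau$, and hence each $\rmd P_\tau$, is invariant under translation along $v'$. So
$$
P_{(\tau,\tau)}(v+sv')=\sum_k\Big((v+sv')\big([\xi_k,\rmd P_\tau(v)]\big)\Big)^2
$$
does not depend on $s\in\R$. The coefficient of $s^2$ vanishes, which shows that $[\xi_k,\rmd P_\tau(v)]\in V$. Thus $V$ is a non-zero finite-dimensional ideal of $\g_\R$, contrary to Lemma \ref{lem:lie}(iv).

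The $P_\tau$ are real, so $M=-M$. Among $d$ linearly independent irrational forms, one is therefore unbounded above on $M$. Fix such a form $\ell$.

\emph{Step 3: top modes.} For $R\in E$ put $\lev R=\deg\rmd R$, and call the leading mode of $\rmd R$ the \emph{top mode} of $R$. It is the highest mode among the variables on which $R$ depends. Let $Y\in\g_E$ have leading term $ae_p$ with $\ell(p)>0$, and let all its coefficients have level at most $\rho$. The coefficients of $[Y,\rmd R]$ have level at most $\max(\rho,\lev R)$, and its degree is at most $\lev R+\ell(p)$. By \eqref{eq:DY} and Lemma \ref{lem:lie}(i), it follows that:
\begin{enumerate}[(a)]
\item $\lev D_YR\le\max(\rho,\lev R)+\ell(p)$;
\item if $R$ has top mode $m$, with $\ell(m)>\rho$ and $a\cdot m\ne0$, then $D_YR$ has top mode $m+p$.
\end{enumerate}
In (b), the component of $[Y,\rmd R]$ at $m+p$ is non-zero, while no coefficient of $[Y,\rmd R]$ depends on the variables of mode $m+p$. So these variables cannot cancel.

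\emph{Step 4: conclusion.} Suppose that $J\ne0$. It is stable under conjugation, so it contains some $Y=\bar Y\ne0$. The support of $Y$ is symmetric, so its leading term $ae_p$ has $\ell(p)>0$. Choose $q\in\Z^d$ with $a\cdot q\ne0$ and $\ell(q)>0$. By \eqref{eq:decomp}, each of the $d-1$ basis elements $X$ of $\g_{\bbC,q}$ is equal modulo $J$ to a finite sum $\sum_jc_{X,j}W_{X,j}$, with $c_{X,j}\in E$ and $W_{X,j}\in\mathfrak a$. Let $\rho\geq0$ bound the levels of all $c_{X,j}$ and of the coefficients of $Y$.

By Step 2, some $P=P_\tau$ has a top mode $m$ with $\ell(m)>\rho$. Since $D_YP=0$, (b) gives $a\cdot m=0$. Hence $m$ is not parallel to $q$, and some basis element $X=be_q$ has $b\cdot m\ne0$. By (b), $D_XP$ has top mode $m+q$. Since $a\cdot(m+q+np)=a\cdot q\neq0$, repeated use of (b) gives
$$
\lev D_Y^nD_XP=\ell(m+q)+n\ell(p)>\rho+n\ell(p)\qquad\text{for all }n\ge0 .
$$
On the other hand, $D_XP=\sum_jc_{X,j}R_j$ with $R_j=D_{W_{X,j}}P\in\mathcal P$. As $D_YR_j=0$, we have $D_Y^nD_XP=\sum_j(D_Y^nc_{X,j})R_j$. By (a), its level is at most $\max(\rho+n\ell(p),\max_j\lev R_j)$. For large $n$ this is a contradiction.
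\end{proof}

\section{Rigidity}\label{sec:rigid}

\subsection{Frames with the same commutation relations}
The next proposition excludes state-dependent changes of frame. Step 1 of its proof is a formal normal form of the type used in the dressing method \cite{DS}. For automorphisms with constant coefficients, which appear in Step 4, compare \cite{DZ}.

\begin{proposition}\label{prop:rigid}
Let $\g_\kk$ act on a field $\Omega\supset\kk$ as in \eqref{eq:algebroid}, and let $\Omega_0\subset\Omega$ be the common kernel of the $D_X$. Let $\Phi:\g_\Omega\to\g_\Omega$ be an $\Omega$-linear bijection such that
$$
\Phi[X,X']=\dbr{\Phi X,\Phi X'}\qquad\text{for all }X,X'\in\g_\kk .
$$
Then $\Phi=\Phi_{A,\chi}$ for some $A\in GL_d(\Z)$ and some homomorphism $\chi:\Z^d\to\Omega_0^\times$.
\end{proposition}
\begin{proof}
\emph{Step 1: a normal form.} Fix an irrational $\ell$. Let $\hat\g$ be the Lie algebra of formal series $\sum_m a_me_m$, $a_me_m\in\g_{\Omega,m}$, that have finitely many terms with $\ell(m)\ge-N$ for each $N$. Let $\fkh$ be the Lie algebra of pairs $(D,Y)$, where $D$ is a $\kk$-linear derivation of $\Omega$ and $Y\in\hat\g$, with bracket
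$$
[(D,Y),(D',Y')]=\big([D,D'],\,[Y,Y']+DY'-D'Y\big).
$$
The map $j(Y)=(D_Y,Y)$ is an $\Omega$-linear Lie homomorphism $(\g_\Omega,\dbr{\cdot,\cdot})\to\fkh$. We regard $D$ as the component of $(D,Y)$ at the mode $0$. Then modes add under the bracket, and supports, degrees and leading terms are defined in $\fkh$. For a subgroup $\Lambda\subset\Z^d$, the elements supported in $\Lambda$ form a subalgebra $\fkh_\Lambda$.

Call a map $\Theta:\fkh\to\fkh$ a \emph{dressing} if it is an $\Omega$-linear Lie homomorphism that preserves the leading term of every element. If $W\in\hat\g$ has negative degree, then $\ad(0,W)$ is $\Omega$-linear and lowers degrees by at least $|\deg W|$. So $e^{\ad(0,W)}$ is a dressing.

Let $y\in\fkh_\Lambda$ have leading term $ae_p$ with $\ell(p)>0$. We claim:
\begin{enumerate}[(a)]
\item there is a dressing $\Theta$ with $\Theta\fkh_\Lambda\subset\fkh_\Lambda$ and $\Theta y\in\fkh_{\Lambda\cap\Lambda_a}$;
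\item if $y'\ne0$ is supported outside $\Lambda_a$, then $\deg[y,y']=\deg y'+\ell(p)$;
\item if $y\in\fkh_{\Lambda_a}$, then every element commuting with $y$ lies in $\fkh_{\Lambda_a}$.
\end{enumerate}
Statement (b) follows from Lemma \ref{lem:lie}(i). It implies (c), because there $\ad y$ commutes with the projection onto the modes outside $\Lambda_a$.

For (a), choose $\varepsilon>0$ with $\deg(y-ae_p)\le\ell(p)-\varepsilon$. Let $y^\perp$ be the part of $y$ supported outside $\Lambda_a$, and suppose that $\deg y^\perp\le\ell(p)-n\varepsilon$; this holds for $n=1$. By Lemma \ref{lem:lie}(i), there is $W\in\hat\g$, supported in $\Lambda\setminus\Lambda_a$, with $[ae_p,W]=y^\perp$ and $\deg W\le-n\varepsilon$. Then
$$
e^{\ad(0,W)}y=y-y^\perp+\big(\text{terms of degree at most }\ell(p)-(n+1)\varepsilon\big).
$$
This element satisfies the same assumptions with $n+1$ in place of $n$, and we iterate. The $n$th dressing changes any $y'$ by terms of degree at most $\deg y'-n\varepsilon$. So the compositions converge to a dressing with the required properties.

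\emph{Step 2: opposite modes go to opposite rays.} Let $X\in\g_{\kk,m}$ and $X'\in\g_{\kk,-m}$ be non-zero. We show that $\Phi X$ and $\Phi X'$ cannot both have positive degree. Suppose that their leading terms are $ae_p$ and $a'e_{p'}$, with $\ell(p),\ell(p')>0$, and put $\Lambda=\Lambda_a\cap\Lambda_{a'}$. The elements $j\Phi X$ and $j\Phi X'$ commute, since $[X,X']=0$. By (a), a first dressing moves $j\Phi X$ into $\fkh_{\Lambda_a}$, and by (c) it also moves $j\Phi X'$ there. A second dressing, which preserves $\fkh_{\Lambda_a}$, moves the latter into $\fkh_\Lambda$, and by (c) also the former. Let $\Theta$ be the composition and $\Psi=\Theta j\Phi$. Then $\Psi X,\Psi X'\in\fkh_\Lambda$.

Let $\Pi$ be the projection of $\fkh$ onto the modes outside $\Lambda_a\cup\Lambda_{a'}$. These form a union of cosets of $\Lambda$. Hence $L=\ad(\Psi X)\ad(\Psi X')$ commutes with $\Pi$. By (b), it raises the degree of every non-zero element of the range of $\Pi$ by $\ell(p)+\ell(p')>0$. However, for $X''\in\g_{\kk,q}$, the iterates
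$$
L^n\Pi\Psi X''=\Pi\Psi\big((\ad X\ad X')^nX''\big)
$$
stay in the finite-dimensional $\kk$-space $\Pi\Psi\g_{\kk,q}$, on which the degree is bounded above. So $\Pi\Psi X''=0$. Since $\Pi\Psi$ is $\Omega$-linear and $\Phi$ is onto, $\Pi\Theta j=0$ on $\g_\Omega$. This is false: if $q\notin\Lambda_a\cup\Lambda_{a'}$ and $\ell(q)>0$, then $\Theta j(be_q)$ has leading term $be_q$ for any $0\neq b\perp q$.

The form $\ell$ was an arbitrary irrational form. Two non-zero vectors that do not point in opposite directions are both positive for some such form. So every mode of $\Phi X$ points in the direction opposite to every mode of $\Phi X'$. Consequently, all of $\Phi\g_{\kk,m}$ is supported in one open ray $\mathsf r_m$ from the origin, and $\mathsf r_{-m}=-\mathsf r_m$. As $\Phi$ is onto, the elements of $\g_\Omega$ supported in a given ray $\mathsf r$ are spanned over $\Omega$ by the $\Phi\g_{\kk,m}$ with $\mathsf r_m=\mathsf r$.

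\emph{Step 3: the coefficients are constant.} Let $0\ne X\in\g_{\kk,m}$ and $Y=\Phi X=\sum_{p\in\supp Y}a_pe_p$. Let $q\in\Z^d$ lie outside all $\Lambda_{a_p}$; it is then not parallel to $\mathsf r_m$. Take any $m'$ with $q\in\mathsf r_{m'}$ and any $0\neq X'\in\g_{\kk,m'}$, and put $Y'=\Phi X'$. Consider
$$
\Phi[X,X']=[Y,Y']+D_YY'-D_{Y'}Y .
$$
The left-hand side is supported in one ray. The three terms on the right are supported in three disjoint sets: the open sector $\mathsf r_m+\mathsf r_{m'}$, the ray $\mathsf r_{m'}$ and the ray $\mathsf r_m$. Distinct pairs in $\supp Y\times\supp Y'$ have distinct sums, so Lemma \ref{lem:lie}(i) gives $\supp[Y,Y']=\supp Y+\supp Y'$. This non-empty set lies in one ray. It follows that $Y$ has a single mode, say $Y=ae_p$, and that $D_{Y'}Y=0$.

By the last sentence of Step 2, $D_{Y'}Y=0$ for all $Y'\in\g_{\Omega,q}$ and all $q\notin\Lambda_a$. The spaces $\g_{\kk,q}$, $q\notin\Lambda_a$, generate $\g_\kk$ by Lemma \ref{lem:lie}(ii), because each non-zero element of $\Lambda_a$ is a sum of two non-parallel vectors outside $\Lambda_a$. Therefore $a\in\Omega_0^d$, and $\Phi$ is an automorphism for the bracket $[\cdot,\cdot]$.

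\emph{Step 4: identification.} Every non-zero element of the vector space $\Phi\g_{\kk,m}$ has a single mode, so they all have the same mode, which we call $Am$. Since $\Phi$ is bijective, $A$ is a bijection of $\Z^d_*$ and $\Phi\g_{\Omega,m}=\g_{\Omega,Am}$. Put $A0=0$. By Lemma \ref{lem:lie}(ii), $A(p+m)=Ap+Am$ if $p,m$ are not parallel. If they are parallel and non-zero, choose $q$ not parallel to them and note that
$$
A(p+m)+Aq=A(p+m+q)=Ap+A(m+q)=Ap+Am+Aq .
$$
So $A\in GL_d(\Z)$. After composing with $\Phi_{A,1}^{-1}$, we may assume that $A=I$.

Write $\Phi(ae_p)=(\Phi_pa)e_p$ for rational $a\perp p$. The map $\Phi$ conjugates $\ad(ae_{-p})\ad(ae_p)$ on $\g_{\Omega,m}$ to $\ad((\Phi_{-p}a)e_{-p})\ad((\Phi_pa)e_p)$. By Lemma \ref{lem:lie}(iii),
$$
(\Phi_{-p}a\cdot m)(\Phi_pa\cdot m)=(a\cdot m)^2\qquad\text{for all }m\in\Z^d .
$$
This is an identity of polynomials in $m$, so $\Phi_pa$ is a multiple of $a$ by unique factorization. Hence $\Phi_p$ is a scalar $\chi(p)\in\Omega_0^\times$. We have $\chi(p+m)=\chi(p)\chi(m)$ for non-parallel $p,m$. With $\chi(0)=1$, the argument used for $A$ extends this to all $p,m$.
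\end{proof}

\subsection{Comparison of two systems}
We now compare two systems whose iterated variations agree. As in the uniqueness theory of minimal realizations \cite{Sussmann}, we work on a product of the two systems.

Let $0\ne\eta\in\g_\R$, and let $\xi,\tilde\xi$ be generating families. Objects built from $(\eta,\tilde\xi)$ carry a tilde. Let $\Q(i)\subset\kk_0\subset\kk\subset\bbC$ be fields such that $\eta\in\g_{\kk_0}$ and all $\xi_k,\tilde\xi_k\in\g_\kk$. Then $P_\tau$ and $\tilde P_\tau$ lie in $S_\kk=\kk[z_{X_j}]$. An injective homomorphism $\iota:S_\kk\to\bbC$ extends to the fraction field, and acts on vector fields and tensors through their coefficients.

\begin{proposition}\label{prop:compare}
Let $\iota,\tilde\iota:S_\kk\to\bbC$ be injective homomorphisms of $\kk_0$-algebras, and let $\Omega\subset\bbC$ be the field generated by their images. Assume that for each $\tau\in\mathcal T$ we have $\iota P_\tau=\tilde\iota\tilde P_\tau$, and that there is a derivation $\partial_\tau$ of $\Omega$ with
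\begin{equation}\label{eq:lift}
\partial_\tau(\iota R)=\iota\,\Gamma(P_\tau,R),\qquad\partial_\tau(\tilde\iota R)=\tilde\iota\,\tilde\Gamma(\tilde P_\tau,R),\qquad R\in S_\kk .
\end{equation}
Define linear forms on $\g_\bbC$ by $v(X_j)=\iota z_{X_j}$ and $\tilde v(X_j)=\tilde\iota z_{X_j}$. Then there are $\Phi=\Phi_{A,\chi}$, with $\chi:\Z^d\to\bbC^\times$, and $\lambda\in\bbC^\times$ such that
$$
\Phi\eta=\lambda\eta,\qquad\tilde v\circ\Phi=\lambda v,\qquad(\Phi\otimes\Phi)(\iota C_\xi)=\tilde\iota C_{\tilde\xi}.
$$
\end{proposition}
\begin{proof}
For $Y=\sum c_jX_j\in\g_\Omega$, let $D^\iota_Y=\sum c_j\,\iota\circ D_{X_j}:S_\kk\to\Omega$, and define $D^{\tilde\iota}_Y$ likewise. By Proposition \ref{prop:nondeg}, any finitely many rows of the matrix $(D_{X_j}P_\tau)_{j,\tau}$ have a non-zero maximal minor in $S_\kk$. Since $\iota$ is injective,
\begin{equation}\label{eq:sep}
D^\iota_YP_\tau=0\text{ for all }\tau\quad\Longrightarrow\quad Y=0,
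\end{equation}
and the same holds with tildes.

Let $\mathfrak d$ be the $\Omega$-vector space of derivations $\partial$ of $\Omega$ such that $\partial\circ\iota=D^\iota_Y$ and $\partial\circ\tilde\iota=D^{\tilde\iota}_{\tilde Y}$ for some $Y,\tilde Y\in\g_\Omega$. Such derivations vanish on $\iota\kk$ and $\tilde\iota\kk$. By \eqref{eq:sep}, $Y=\varpi\partial$ and $\tilde Y=\tilde\varpi\partial$ are unique and $\Omega$-linear in $\partial$. Put $y_\tau=\iota P_\tau=\tilde\iota\tilde P_\tau$. If $\partial y_\tau=0$ for all $\tau$, then $Y=\tilde Y=0$ by \eqref{eq:sep}, and so $\partial=0$. In particular, $\varpi$ and $\tilde\varpi$ are injective. A direct computation shows that $\mathfrak d$ is closed under commutators, with
\begin{equation}\label{eq:pi}
\varpi[\partial,\partial']=[\varpi\partial,\varpi\partial']+\partial(\varpi\partial')-\partial'(\varpi\partial),
\end{equation}
and likewise for $\tilde\varpi$.

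By \eqref{eq:lift}, $\partial_\tau\in\mathfrak d$ and $\varpi\partial_\tau=\iota V_\tau$. By Proposition \ref{prop:nondeg}, $\xi_k$ is a combination of the $V_\tau$ over $E$, hence also over the fraction field of $S_\kk$. So the range of $\varpi$ contains each $\iota\xi_k$. The coefficients of $\iota\xi_k$ lie in $\iota\kk$, so by \eqref{eq:pi} the range contains all iterated brackets of the $\iota\xi_k$. These span $\g_\Omega$. Thus $\varpi$, and similarly $\tilde\varpi$, is a bijection $\mathfrak d\to\g_\Omega$.

By \eqref{eq:pi}, $X\mapsto\tilde\varpi^{-1}X$ is an action of $\g_{\kk_0}$ on $\Omega$, and $\Phi=\tilde\varpi\varpi^{-1}$ satisfies the hypothesis of Proposition \ref{prop:rigid} for this action. Hence $\Phi=\Phi_{A,\chi}$, where $\chi$ takes values in the common kernel $\Omega_0$ of $\mathfrak d$.

To compare the covariances, apply $\iota$ and $\tilde\iota$ to \eqref{eq:P}:
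$$
\sum_k\big((\varpi^{-1}\iota\xi_k)y_\sigma\big)\big((\varpi^{-1}\iota\xi_k)y_\tau\big)=y_{(\sigma,\tau)}=\sum_k\big((\tilde\varpi^{-1}\tilde\iota\tilde\xi_k)y_\sigma\big)\big((\tilde\varpi^{-1}\tilde\iota\tilde\xi_k)y_\tau\big).
$$
The linear forms $\partial\mapsto\partial y_\tau$ separate the points of $\mathfrak d$, so their products separate the points of $\mathfrak d\otimes_\Omega\mathfrak d$. Therefore $(\varpi^{-1})^{\otimes2}\iota C_\xi=(\tilde\varpi^{-1})^{\otimes2}\tilde\iota C_{\tilde\xi}$, which is the third assertion.

Finally, let
$$
\mathcal R=\{(\zeta,\zeta')\in\g_{\Omega_0}\oplus\g_{\Omega_0}:v(\zeta)=\tilde v(\Phi\zeta')\}.
$$
It contains $(\eta,\Phi^{-1}\eta)$, because $\iota P_\bullet=\tilde\iota\tilde P_\bullet$. For $X\in\g_{\Omega_0}$, applying the derivation $\varpi^{-1}X=\tilde\varpi^{-1}\Phi X$ to the defining equation gives $v([X,\zeta])=\tilde v(\Phi[X,\zeta'])$. So $\mathcal R$ is a submodule for the diagonal adjoint action. It does not contain either summand, since $v,\tilde v\ne0$. By Lemma \ref{lem:lie}(iv), it meets each summand trivially and projects onto each, so it is the graph of a non-zero scalar, which we call $\lambda^{-1}$. This means that $\Phi\eta=\lambda\eta$ and $\tilde v\circ\Phi=\lambda v$.
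\end{proof}

\section{Recovering the flow and the noise}\label{sec:recover}

\subsection{Identifiability}
The following is our main result. No relation between the two drivers is assumed, and they may have different dimensions.

\begin{theorem}\label{thm:main}
Let $d\ge2$, $T>0$ and $0\ne\eta\in\g_\R$. Let $u$ and $\tilde u$ be flows with data $(H,Z,\xi)$ and $(\tilde H,\tilde Z,\tilde\xi)$, where $\xi$ and $\tilde\xi$ are generating. Assume that $u$ is not identically zero and that
$$
(u_t,\eta)=(\tilde u_t,\eta)\qquad\text{for all }t\in[0,T].
$$
Then $H=\tilde H$, and for every $t\in[0,T]$ there is $\varphi\in G(\eta)$, possibly depending on $t$, such that
$$
\tilde u_t=\varphi\cdot u_t\qquad\text{and}\qquad C_{\tilde\xi}=C_{\varphi_*\xi}.
$$
In particular, if $G(\eta)$ is trivial, then $\tilde u=u$ and $C_{\tilde\xi}=C_\xi$. If $C_{\tilde\xi}=C_\xi$ and $G(\eta,\xi)$ is trivial, then $\tilde u=u$.
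\end{theorem}
\begin{proof}
Let $x$ be the common record. By Proposition \ref{prop:free}, $x$ is not identically zero, so neither is $\tilde u$. By Lemma \ref{lem:lie}(iv), $\eta$ does not commute with all $\xi_k$, so $P_{(\bullet,\bullet)}=\sum_kz_{[\xi_k,\eta]}^2\ne0$. By Proposition \ref{prop:free} and \eqref{eq:Gamma}, $\langle x,x\rangle^{(1-2H)}_T$ is positive and finite. The same holds with $\tilde H$. The ratio of the two approximating sums is $|\pi_n|^{2(\tilde H-H)}$, so $H=\tilde H$. Corollary \ref{cor:iterated} now gives
\begin{equation}\label{eq:same}
P_\tau(u_s)=x^\tau_s=\tilde P_\tau(\tilde u_s),\qquad\tau\in\mathcal T,\ s\in[0,T].
\end{equation}

Let $\kk=\kk_0$ be the countable field generated by $i$ and the coefficients of $\eta,\xi,\tilde\xi$. For $Q\in S_\kk\otimes_\kk S_\kk$, the function $s\mapsto Q(u_s,\tilde u_s)$ is continuous, so the boundary of its zero set is closed and nowhere dense. Call $t\in(0,T)$ \emph{generic} if it lies in none of these countably many boundaries. Generic times are dense by Baire's theorem. If $Q(u_t,\tilde u_t)=0$ at a generic $t$, then $Q(u_s,\tilde u_s)=0$ for all $s$ near $t$.

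Fix a generic $t$ with $x_t\ne0$, so that $u_t,\tilde u_t\ne0$. By Proposition \ref{prop:free}, the homomorphisms $\iota R=R(u_t)$ and $\tilde\iota R=R(\tilde u_t)$ are injective on $S_\kk$. To construct the derivations \eqref{eq:lift}, consider the derivation $\partial^\circ_\tau=\Gamma(P_\tau,\cdot)\otimes1+1\otimes\tilde\Gamma(\tilde P_\tau,\cdot)$ of $S_\kk\otimes_\kk S_\kk$. We claim that
\begin{equation}\label{eq:joint}
\langle Q(u,\tilde u),x^\tau\rangle^{(1-2H)}_r=\int_0^r(\partial^\circ_\tau Q)(u_s,\tilde u_s)\,\rmd s,\qquad r\in[0,T].
\end{equation}
It suffices to take $Q=R\otimes\tilde R$. With $y=R(u)$ and $\tilde y=\tilde R(\tilde u)$,
$$
\delta(y\tilde y)_{ss'}\,\delta x^\tau_{ss'}=\tilde y_s\,\delta y_{ss'}\,\delta x^\tau_{ss'}+y_s\,\delta\tilde y_{ss'}\,\delta x^\tau_{ss'}+O(|s'-s|^{3\alpha})
$$
for all $\alpha<H$. The last term is negligible when $3\alpha>2H$. By \eqref{eq:same}, $x^\tau$ is controlled both by $Z$ and by $\tilde Z$. Applying Lemma \ref{lem:cov} to the first term with the driver $Z$, and to the second with the driver $\tilde Z$, proves \eqref{eq:joint}.

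If $Q(u_t,\tilde u_t)=0$, then $Q(u,\tilde u)$ vanishes near $t$, and \eqref{eq:joint} gives $(\partial^\circ_\tau Q)(u_t,\tilde u_t)=0$. So $\partial^\circ_\tau$ descends to the ring of values $\{Q(u_t,\tilde u_t)\}\subset\bbC$, and extends to its fraction field $\Omega$. Proposition \ref{prop:compare} applies. It gives $\Phi=\Phi_{A,\chi}$ and $\lambda$ with $\Phi\eta=\lambda\eta$, $(\Phi\otimes\Phi)C_\xi=C_{\tilde\xi}$ and
$$
\chi(m)\big(\tilde u_t,(A^{-\top}a)e_{Am}\big)=\lambda\,(u_t,ae_m),\qquad m\in\Z^d_*,\quad 0\neq a\in\Q^d,\ a\perp m .
$$
The right-hand side is non-zero because $\iota$ is injective. Compare the conjugate of this identity with the identity for $-m$. Since $u_t,\tilde u_t$ are real, we get $|\chi(m)|^2=\bar\lambda/\lambda$. Hence $\lambda$ is real and $|\chi|=1$. So $\Phi=\varphi_*$ and $\tilde u_t=\varphi\cdot u_t$ for some $\varphi$ in
$$
\mathcal K=\{\varphi\in G(\eta):C_{\varphi_*\xi}=C_{\tilde\xi}\}.
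$$
In particular, $\mathcal K$ is not empty.

For $\varphi\in\mathcal K$, the matrix $A$ maps the modes of $\xi$ onto those of $\tilde\xi$. These finite sets generate $\Z^d$, so there are finitely many such $A$, and $\mathcal K$ is compact. The Fourier coefficients of $u$ and $\tilde u$ are continuous in time. Therefore $\{t:\tilde u_t\in\mathcal K\cdot u_t\}$ is closed. It contains a dense subset of $\{x\ne0\}$. It also contains the interior of $\{x=0\}$, where both flows vanish by Proposition \ref{prop:free}. So it is all of $[0,T]$.
\end{proof}

\begin{remark}
The group $G(\eta)$ cannot be replaced by a smaller one. For any $\varphi\in G(\eta)$, the path $\varphi\cdot u$ is a flow with data $(H,Z,\varphi_*\xi)$ and has the same record as $u$.
\end{remark}

\subsection{Reconstruction formulas}
We next express the hidden quantities through the iterated variations. The formulas do not depend on the drift, the driver or $H$.

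\begin{theorem}\label{thm:formula}
Let $0\ne\eta\in\g_\R$ and let $\xi$ be generating. Consider one of the following situations.
\begin{enumerate}[(i)]
\item \emph{Known noise.} The noise fields are $\xi_1,\dots,\xi_K$, and $R\in S$ is a real polynomial with $R(\varphi\cdot v)=R(v)$ for all $\varphi\in G(\eta,\xi)$ and $v\in L^2_\sigma$.
\item \emph{Unknown amplitudes.} The group $G(\eta)$ is trivial, the $\xi_k$ are linearly independent, the noise fields are $\theta_1\xi_1,\dots,\theta_K\xi_K$ with $\theta\in\R^K$, and $R$ is any real polynomial in $\theta_1^2,\dots,\theta_K^2$ and the Fourier coefficients.
\end{enumerate}
Then there are trees $\tau_1,\dots,\tau_r$ and real polynomials $f,g$ in $r$ variables, depending only on $(\eta,\xi,R)$, such that every flow $u$ with these noise fields satisfies
\begin{equation}\label{eq:formula}
g(x^{\tau_1}_t,\dots,x^{\tau_r}_t)\,R(u_t)=f(x^{\tau_1}_t,\dots,x^{\tau_r}_t),\qquad t\in[0,T].
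\end{equation}
In case (i), and in case (ii) for all $\theta$ outside a proper algebraic subset of $\R^K$ depending only on $(\eta,\xi,R)$, the factor $g(x^{\tau_1}_t,\dots,x^{\tau_r}_t)$ is non-zero on a dense open subset of $\{t:u_t\ne0\}$.
\end{theorem}
\begin{proof}
Let $\kk_0$ be the field generated by $i$ and the coefficients of $\eta$, $\xi$ and $R$. In case (i) put $\kk=\kk_0$. In case (ii) choose real numbers $\theta_1,\dots,\theta_K$ that are algebraically independent over $\kk_0$, and put $\kk=\kk_0(\theta)$. Let $P_\tau$, $\Gamma$ and $C$ be the polynomials, the bilinear map and the covariance of the resulting noise fields. Let $E_\kk$ be the fraction field of $S_\kk$, and let $F=\kk_0(P_\tau:\tau\in\mathcal T)$. We claim that $R\in F$.

Suppose not. Then $R\otimes1-1\otimes R$ is non-zero in $\mathcal B=E_\kk\otimes_FE_\kk$. In characteristic zero a tensor product of fields is reduced, so some minimal prime $\mathfrak p$ of $\mathcal B$ does not contain this element. The derivation $\Gamma(P_\tau,\cdot)$ of $E_\kk$ preserves $F$, so it induces the derivation $\partial_\tau=\Gamma(P_\tau,\cdot)\otimes1+1\otimes\Gamma(P_\tau,\cdot)$ of $\mathcal B$. By a standard argument, $\partial_\tau$ preserves $\mathfrak p$. Indeed, for $y\in\mathfrak p$ there is $y'\notin\mathfrak p$ with $yy'=0$, because $\mathcal B$ is reduced and $\mathfrak p$ is minimal; then $y'\partial_\tau y=-y\,\partial_\tau y'\in\mathfrak p$.

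The fraction field of $\mathcal B/\mathfrak p$ is a countable extension of $\kk_0$, so it embeds in $\bbC$ over $\kk_0$. The two factors of $\mathcal B$ then give $\iota,\tilde\iota$ as in Proposition \ref{prop:compare}, with the same noise fields on both sides, and $\iota R\ne\tilde\iota R$. Let $\Phi=\Phi_{A,\chi}$, $\lambda$, $v$ and $\tilde v$ be as in that proposition.

Since $\eta$ is real, the conjugate map $\bar\Phi=\Phi_{A,1/\bar\chi}$ satisfies $\bar\Phi\eta=\bar\lambda\eta$. So $\bar\Phi^{-1}\Phi=\Phi_{I,|\chi|^2}$ multiplies $\eta$ by $\lambda/\bar\lambda$. This map is diagonal with positive eigenvalues. Hence $\lambda$ is real, and all powers $\Phi_{I,|\chi|^s}$, $s\in\bbC$, fix $\eta$. Put
$$
\Phi^{(s)}=\Phi_{A,\chi|\chi|^{s-1}},\qquad s\in\bbC .
$$
Then $\Phi^{(1)}=\Phi$ and $\Phi^{(s)}\eta=\lambda\eta$. For imaginary $s$, $\Phi^{(s)}$ is the push-forward by some $\varphi_s\in G(\eta)$.

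In case (i), $\Phi$ and $\bar\Phi$ preserve the real tensor $C$. By the same reasoning all $\Phi^{(s)}$ preserve it, so $\varphi_s\in G(\eta,\xi)$. The invariance of $R$ is a polynomial identity, so it gives $R(\lambda v\circ(\Phi^{(s)})^{-1})=R(v)$ for imaginary $s$. The left-hand side is entire in $s$. At $s=1$ we get $\tilde\iota R=R(\tilde v)=R(v)=\iota R$, a contradiction.

In case (ii), $\Phi^{(s)}$ is the identity for imaginary $s$, hence for all $s$. So $\Phi=I$, $\lambda=1$, $\tilde v=v$ and $\iota C=\tilde\iota C$. By linear independence of the $\xi_k$, the last identity gives $\iota\theta_k^2=\tilde\iota\theta_k^2$. Again $\iota R=\tilde\iota R$, a contradiction.

We have shown that $g(P_{\tau_1},\dots,P_{\tau_r})R=f(P_{\tau_1},\dots,P_{\tau_r})$ for some polynomials $f,g$ over $\kk_0$ with $g(P_{\tau_1},\dots,P_{\tau_r})\ne0$. In case (ii), algebraic independence makes this an identity of polynomials in $(\theta,z)$, valid for every $\theta\in\R^K$. Since $R$ and the $P_\tau$ are real, we may replace $f,g$ by their real parts or by their imaginary parts, and one of the two choices keeps the first factor non-zero. Corollary \ref{cor:iterated} gives \eqref{eq:formula}. In case (ii), exclude those $\theta$ for which $\theta_1\cdots\theta_K=0$ or $g(P_{\tau_1},\dots,P_{\tau_r})$ is the zero polynomial in $z$. The last assertion then follows from Proposition \ref{prop:free}.
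\end{proof}

\begin{remark}
Every $P_\tau$ is invariant under $G(\eta,\xi)$, so the invariance assumed in (i) is also necessary.
\end{remark}

\section{Convergence rates in the fractional Brownian case}\label{sec:rates}

Suppose now that $x$ is known only approximately. We are given $\epsilon\in(0,1)$ and a function $\hat x$ with $\sup_t|\hat x_t-x_t|\le\epsilon$. The Hurst index is unknown, except that $H_0<H<1-H_0$ for a given $H_0\in(0,\frac12)$. For example, $\hat x$ may interpolate $N$ equally spaced samples with measurement errors at most $\epsilon'$. For large $N$ one can then take $\epsilon=\epsilon'+N^{-H_0}$.

Put $\kappa=H_0^2/4$ and $\epsilon_j=\epsilon^{\kappa^j}$. Let $\Delta_j$ and $h_j$ be the largest numbers of the form $T2^{-n}$ that do not exceed $T\epsilon_j^{1/2}$ and $T\epsilon_j^{H_0/4}$, respectively. Let $\hat V(\Delta)$ be the sum of the squared increments of $\hat x$ over the uniform partition of mesh $\Delta$. We estimate $H$ as in \cite{LN}, by
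$$
\hat H=\frac12\Big(1-\log_2\frac{\hat V(\Delta_0/2)}{\hat V(\Delta_0)}\Big).
$$
Put $\hat x^\bullet=\hat x$. For a tree $(\sigma,\tau)$ of height $j+1$, put
\begin{equation}\label{eq:estimator}
\hat x^{(\sigma,\tau)}_t=h_j^{-1}\Delta_j^{1-2\hat H}\sum_{[s,s']\subset I}\delta\hat x^\sigma_{ss'}\,\delta\hat x^\tau_{ss'} .
\end{equation}
Here $I$ is the first interval of the partition of mesh $h_j$ that contains $t$, and $[s,s']$ runs over the partition of mesh $\Delta_j$.

\begin{theorem}\label{thm:rates}
Let $B$ be a $K$-dimensional fBm with $H\in(H_0,1-H_0)$. The following holds almost surely. Let $\xi$ be generating and $0\ne\eta\in\g_\R$. Let $u\not\equiv0$ be a flow with data $(H,B,\xi)$ whose Fourier coefficients satisfy \eqref{eq:controlled} for all $\beta<\min(2H,1)$, as in Remark \ref{rem:solutions}. Then, as $\epsilon\to0$,
$$
\hat H-H=O(\epsilon^\kappa),\qquad\sup_{t\in[0,T]}|\hat x^\tau_t-x^\tau_t|=O\big(\epsilon^{\kappa^{|\tau|}}\big)\quad\text{for each }\tau\in\mathcal T .
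$$
Consequently, in either situation of Theorem \ref{thm:formula} and with $n=\max_j|\tau_j|$,
$$
\frac fg(\hat x^{\tau_1}_t,\dots,\hat x^{\tau_r}_t)-R(u_t)=O\big(\epsilon^{\kappa^n}\big)
$$
uniformly on compact sets of times at which $g(x^{\tau_1}_t,\dots,x^{\tau_r}_t)\ne0$. The constants may depend on $B$, $u$, $\xi$, $\eta$, the trees, $f$, $g$ and the compact set, but not on $\hat x$.
\end{theorem}
\begin{proof}
We work on the event that $B$ is an $H$-driver and \eqref{eq:fbm} holds. For the mesh $\Delta$, the error in \eqref{eq:fbm} is $O(\Delta^{H_0})$. Choose $\alpha\in(H_0,H)$ and $\beta\in(H,\min(2H,1))$ with $\alpha+\beta-2H>H_0$. Every $x^\tau$ satisfies \eqref{eq:controlled} with this $\beta$, and its derivative is $\alpha$-H\"older.

Assume that $\hat x^\sigma$ and $\hat x^\tau$ have uniform errors $O(\epsilon_j)$. Write $\Delta=\Delta_j$ and $h=h_j$, and consider \eqref{eq:estimator} with $H$ in place of $\hat H$. The sum has $h/\Delta$ terms. We make four successive replacements.
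\begin{itemize}
\item Replacing $\hat x^\sigma,\hat x^\tau$ by $x^\sigma,x^\tau$ costs $O(\Delta^{-2H}\epsilon_j)=O(\epsilon_j^{1-H})$.
\item Dropping the remainders in \eqref{eq:controlled} costs $O(\Delta^{\alpha+\beta-2H})=O(\epsilon_j^{H_0/2})$.
\item Freezing the derivatives at time $t$ costs $O(h^\alpha)=O(\epsilon_j^{\alpha H_0/4})$, because by \eqref{eq:fbm} the quantity $h^{-1}\Delta^{1-2H}\sum|\delta B_{ss'}|^2=K+O(\Delta^{H_0}/h)$ is bounded.
\item Replacing $h^{-1}\Delta^{1-2H}\sum\delta B^k_{ss'}\delta B^l_{ss'}$ by $\delta_{kl}$ costs $O(\Delta^{H_0}/h)=O(\epsilon_j^{H_0/4})$.
\end{itemize}
The result is $x^{(\sigma,\tau)}_t$, and the total error is $O(\epsilon_j^{\kappa'})$ with $\kappa'=\alpha H_0/4>\kappa$. The same bounds hold with $\Delta/2$ in place of $\Delta$.

Take $\sigma=\tau=\bullet$ and $j=0$, and integrate over $t$. For $\Delta\in\{\Delta_0,\Delta_0/2\}$ we get
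$$
\Delta^{1-2H}\hat V(\Delta)=\langle x,x\rangle^{(1-2H)}_T+O(\epsilon^{\kappa'}).
$$
The limit is positive, as in the proof of Theorem \ref{thm:main}. Hence $\hat H$ is defined for small $\epsilon$, and $\hat H-H=O(\epsilon^{\kappa'})$. Using $\hat H$ instead of $H$ in \eqref{eq:estimator} multiplies it by $1+O(\epsilon^{\kappa'}\log\frac1\epsilon)=1+O(\epsilon_{j+1})$. The bound for $\hat x^\tau$ follows by induction on the height, since $\epsilon_j$ increases with $j$. Finally, $f/g$ is locally Lipschitz on $\{g\ne0\}$.
\end{proof}

\section{Example: the 2d Euler system with Lie transport noise}\label{sec:example}

The fluid example of \cite[Section 6.4]{LN} is a forced and damped Euler equation for the vorticity $\omega$ on $\T^2$, with noise $\sum_k\theta_k\nabla^\perp\psi_k\cdot\nabla\omega_t\,\rmd B^k_t$. The distinct stream functions $\psi_k$ used there are the sines and cosines of $x_1$, $x_2$ and $x_1+x_2$. We take these six, with unknown amplitudes $\theta_k>0$. The family is generating by Lemma \ref{lem:gen}, and we assume that $\omega\not\equiv0$.

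Observing $(\omega_t,\psi)$, for a mean-free trigonometric polynomial $\psi\ne0$, corresponds to $\eta=-\nabla^\perp\psi$. The group $G(\eta)$ consists of the affine maps with $\psi\circ\varphi=\pm\psi$. It acts by $\omega\mapsto\pm\omega\circ\varphi^{-1}$, with the same sign.

First let $\psi=\cos x_1$. By Theorem \ref{thm:main}, this one coefficient determines $H$, and it determines each $\omega_t$ up to a sign and a map
$$
(x_1,x_2)\mapsto(\pm x_1+c_1,\ \pm x_2+jx_1+c_2),\qquad c_1\in\{0,\pi\},\quad j\in\Z,\quad c_2\in\R .
$$
In particular, it determines the enstrophy and all other $L^p$ norms of the vorticity. It also determines the six amplitudes up to a permutation, because the numbers $\theta_k^2/2$ are the non-zero eigenvalues of the operator $\sum_k\theta_k^2\psi_k\otimes\psi_k$ on $L^2(\T^2)$, and $\varphi$ acts unitarily on this space.

Now let
$$
\psi=\cos x_1+2\cos x_2+3\cos(x_1+x_2+1).
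$$
Then $G(\eta)$ is trivial. Indeed, suppose that $\psi\circ\varphi=s\psi$ with $s=\pm1$. The three amplitudes are distinct, so each of the three wave vectors is fixed up to sign. This forces $\varphi(x)=s'x+c$ with $s'=\pm1$. The first two terms give $e^{ic_1}=e^{ic_2}=s$. The third then gives $e^{is'}=se^{i}$, so $s=s'=1$ and $c=0$. Hence the single time series $(\omega_t,\psi)$, on any time interval on which the flow is not identically zero, determines $H$, each $\theta_k$, and the whole vorticity field on that interval. The forcing, the damping and the path of $B$ need not be known.

\end{document}
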